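\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\LR}{\mathbf{LR}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Strong consistency of QBIC]{Strong consistency of QBIC and minimal penalties in SEM for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider model selection in structural equation modeling (SEM) when one path of a jump-diffusion process is observed on the grids $\{iT/n\}$ with $T$ fixed. We ask whether the selected model is correct for all large $n$, almost surely. Since the grids are not nested, the classical answer fails. The smallest sufficient penalty gap is not $2\log\log n$ but $\frac23\log n+\frac{4\sqrt2}{3}\sqrt{\log n\log\log n}$. Hence the quasi-Bayesian information criterion (QBIC) is strongly consistent, and no Hannan--Quinn criterion is. With one redundant parameter, the probability that QBIC errs at some $n\geq N$ is $N^{-(5-2\sqrt6)/4+o(1)}$. A smoothed quasi-likelihood lowers the critical gap to $\sqrt{(32/3)\log n\log\log n}$. We prove that no strongly consistent selection rule can improve the resulting detection boundary, even in the constant.
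\end{abstract}
\maketitle

\section{Introduction}
We ask whether the path diagram chosen by an information criterion eventually stops changing when a single sample path is observed more and more finely. The setting is the SEM for jump-diffusion processes of Kusano and Uchida \cite{KU-BIC}, and we begin with its true model. The $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ satisfies
\begin{align*}
X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\mathbf\Psi\eta_t=\mathbf\Gamma\xi_t+\zeta_t,
\end{align*}
where the matrices are constant and $\mathbf\Psi$ is non-singular. The latent processes $(Y_1,Y_2,Y_3,Y_4)=(\xi,\delta,\varepsilon,\zeta)$ start from non-random points and solve
\begin{align*}
dY_{i,t}=a_i(Y_{i,t-})dt+\mathbf S_idW_{i,t}+\int_{E_i}c_i(Y_{i,t-},z)\mu_i(dt,dz),\qquad i=1,2,3,4.
\end{align*}
The standard Wiener processes $W_i$ and the Poisson random measures $\mu_i$ are mutually independent. The intensity of $\mu_i$ is $dt\,\nu_i(dz)$, where $\nu_i$ is a measure on a punctured Euclidean space $E_i$. Let $Y$, $W$ and $a$ be the stacked vectors, and let $\mathbf S$ be block diagonal with blocks $\mathbf S_i$. Then $X=\mathbf AY$ for a constant matrix $\mathbf A$. The volatility matrix $\Sig_0=\mathbf A\mathbf S\mathbf S^\top\mathbf A^\top$ of $X$ is assumed to be positive definite. The data at frequency $n$ are $\{X_{ih_n}\}_{i=0}^n$, where $h_n=T/n$ and $T$ is fixed.

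There are finitely many candidate models of the same form. In Model $m$, the matrices $\mathbf A$ and $\mathbf S$ are bounded functions of $\theta\in\bar\Theta_m$, where $\Theta_m\subset\mathbb R^{q_m}$ is bounded and open. Its volatility matrix $\Sig_m(\theta)$ is continuous and positive definite on $\bar\Theta_m$, and twice continuously differentiable on $\Theta_m$. We write $\PP$ for the true probability and $\PP_{m,\theta}$ for the probability under Model $m$.

Kusano and Uchida developed a threshold quasi-likelihood for this SEM \cite{KU-jump}, an Akaike-type criterion \cite{KU-AIC}, and the QBIC \cite{KU-BIC}. They showed that, with probability tending to one, QBIC prefers the optimal model to misspecified models and to identifiable models in which it is nested. Consistency in probability for other Schwarz-type criteria based on high-frequency data is proved by Eguchi and Masuda \cite{EM18,EM26}. Such results concern one frequency at a time. They do not exclude that almost every path leads to a wrong model at infinitely many frequencies. This matters because the frequency is chosen by the analyst, who would like the conclusion not to depend on that choice.

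For a growing sample, almost sure (strong) consistency is a classical subject. The law of the iterated logarithm makes $2\log\log n$ the critical penalty gap; see Hannan and Quinn \cite{HQ} and Nishii \cite{Nishii}. In factor analysis with i.i.d.\ data, Nguyen and Hirose \cite{NH} recently proved strong consistency for sublinear penalties whose gaps dominate $\log\log n$. If instead an independent sample is drawn for each $n$, a law of the single logarithm holds (Hu and Weber \cite{HW}). The critical gap is then $2\log n$, and BIC fails against one redundant parameter. Neither theory applies here, because the samples come from the same path but none contains the previous one. Almost sure convergence of Brownian quadratic variation along non-nested partitions was studied by Dudley \cite{Dudley} and Fernandez de La Vega \cite{Vega}. However, we know of no exact almost sure fluctuation result for the grids $\{iT/n\}$, even for a scalar Wiener process.

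We show that the critical gap is $\frac23\log n$ to first order, and that an iterated logarithm appears in the second term. The reason is that the error of the realized covariance splits into two orthogonal parts. Two thirds of its variance vary slowly with $n$, and one third is almost uncorrelated between neighboring frequencies. A smoothed quasi-likelihood trades one part against the other and reaches the order $\sqrt{\log n\log\log n}$. Our last theorem shows that this trade-off is optimal among all selection rules.

Section \ref{sec:notation} fixes the notation and assumptions. Section \ref{sec:main} states the results, Section \ref{sec:examples} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Notation and Assumptions}\label{sec:notation}
Throughout, $n$ is large, and
\begin{align*}
L_n=\log n,\qquad \ell_n=\log\log n,\qquad \Delta_i^nX=X_{ih_n}-X_{(i-1)h_n}.
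\end{align*}
Symmetric matrices carry the inner product $\langle M,M'\rangle=\tr(MM')$ and its norm $|M|$. The identity matrix is $\mathbb I_p$, and $x_+=\max(x,0)$. The letter $C$ denotes positive constants that may change from line to line. For positive definite $S$ and $\Sig$, set
\begin{align*}
F(S,\Sig)=\tr(\Sig^{-1}S)-\log\det(\Sig^{-1}S)-p.
\end{align*}
The set of correctly specified models is $\mathcal M=\{m:\Sig_0\in\Sig_m(\bar\Theta_m)\}$. We suppose that it has at least two elements and that $q_m$ has a unique minimizer $m^*$ on it. Put
\begin{align*}
d=\min_{m\in\mathcal M\setminus\{m^*\}}(q_m-q_{m^*})\geq1.
\end{align*}
We call $m\in\mathcal M$ \emph{regular} if $\Sig_m(\theta)=\Sig_0$ has exactly one solution $\theta_{m,0}$ in $\bar\Theta_m$, this solution lies in $\Theta_m$, and the derivative of $\Sig_m$ there has rank $q_m$.

The first two assumptions below apply to the true model and to the candidates.
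\begin{enumerate}
\item[\textbf{[A1]}] Each $a_i$ is Lipschitz, and each $c_i$ is Borel with $|c_i(y,z)|\leq C(1+|z|)^C(1+|y|)$.
\item[\textbf{[A2]}] Each $\nu_i$ is a finite measure, possibly zero, with moments of all orders.
\item[\textbf{[C]}] Model $m^*$ is regular, and so is some $m\in\mathcal M$ with $q_m=q_{m^*}+d$.
\end{enumerate}
\begin{remark}
\textbf{[A1]} and \textbf{[A2]} are weaker than [A1]--[A4] of \cite{KU-BIC}, and condition [C1] of that paper implies regularity. We use regularity only to show that our upper bounds are attained. The models are never required to be nested.
\end{remark}

\section{Main results}\label{sec:main}
Fix $D>0$ and $\rho\in(1/4,1/2)$. Set
\begin{align*}
Z_i=\Delta_i^nX\,\mathbf 1_{\{|\Delta_i^nX|\leq Dh_n^\rho\}},\qquad
N_n=\sum_{i=1}^n\mathbf 1_{\{|\Delta_i^nX|\leq Dh_n^\rho\}}.
\end{align*}
The quasi-log-likelihood of \cite{KU-jump,KU-BIC} is
\begin{align*}
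\HH_{m,n}(\theta)=-\frac1{2h_n}\sum_{i=1}^nZ_i^\top\Sig_m(\theta)^{-1}Z_i-\frac{N_n}2\log\det\Sig_m(\theta).
\end{align*}
For a non-random penalty $\pi_n\geq0$ with $\pi_n=o(n)$, define
\begin{align*}
\mathbf{IC}_n(m)=-2\max_{\bar\Theta_m}\HH_{m,n}+q_m\pi_n,\qquad
\LR_n(m,m')=2\max_{\bar\Theta_m}\HH_{m,n}-2\max_{\bar\Theta_{m'}}\HH_{m',n}.
\end{align*}
QBIC is the case $\pi_n=L_n$. Let $\mathcal E_n$ be the event that $\mathbf{IC}_n(m)\leq\mathbf{IC}_n(m^*)$ for some $m\neq m^*$. A criterion is \emph{strongly consistent} if almost surely only finitely many of these events occur.

\begin{theorem}\label{thm:law}
Under \textbf{[A1]} and \textbf{[A2]}, for all $m,m'\in\mathcal M$,
\begin{align*}
\limsup_{n\to\infty}\frac{\LR_n(m,m')-\frac23L_n}{\sqrt{L_n\ell_n}}\leq\frac{4\sqrt2}3\qquad\text{a.s.}
\end{align*}
Equality holds almost surely if both models are regular and $q_m>q_{m'}$.
\end{theorem}

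\begin{corollary}\label{cor}
Under \textbf{[A1]} and \textbf{[A2]}, $\mathbf{IC}_n$ is strongly consistent if
\begin{align*}
\liminf_{n\to\infty}\frac{d\pi_n-\frac23L_n}{\sqrt{L_n\ell_n}}>\frac{4\sqrt2}3.
\end{align*}
In particular, QBIC is strongly consistent. If \textbf{[C]} holds and the upper limit of the same ratio is less than $4\sqrt2/3$, then almost surely $\mathcal E_n$ occurs infinitely often. This includes $\pi_n=c\log\log n$ for every $c>0$.
\end{corollary}

Next, we measure how long one has to wait for the last error. Let $n^*$ be the largest $n$ for which $\mathcal E_n$ occurs, with $n^*=0$ if there is none. Define
\begin{align*}
\gamma(s)=\begin{cases}\frac14\bigl(\sqrt{3s}-\sqrt2\bigr)^2&(2/3<s\leq6),\\[1mm] \frac s2-1&(s\geq6).\end{cases}
\end{align*}

\begin{theorem}\label{thm:last}
Let $\pi_n=cL_n$ and $s=cd>2/3$. Under \textbf{[A1]}, \textbf{[A2]} and \textbf{[C]},
\begin{align*}
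\PP(\mathcal E_n)=n^{-s/2+o(1)},\qquad \PP(n^*\geq N)=N^{-\gamma(s)+o(1)}
\end{align*}
as $n,N\to\infty$. Without \textbf{[C]}, both expressions are upper bounds.
\end{theorem}
\noindent
For QBIC we have $s=d$. Under \textbf{[C]} with $d=1$, the number of errors is therefore almost surely finite but has infinite expectation. The mean of $n^*$ is finite exactly when $d\geq4$.

A large penalty prevents the detection of weak paths in the diagram. It is therefore natural to ask whether the order $\log n$ is forced by the data or only by the quasi-likelihood. Set
\begin{align}\label{weights}
\kappa_n=\sqrt{\frac{L_n}{6\ell_n}},\qquad \tilde w^n_j=e^{-|j|/\kappa_n}\mathbf 1_{\{|j|\leq L_n^2\}},\qquad c_*=\sqrt{\frac{32}3}.
\end{align}
We define a smoothed quasi-log-likelihood and, for $c>0$, the associated criterion by
\begin{align*}
\tilde\HH_{m,n}(\theta)&=-\frac1{2h_n}\sum_{i,j=1}^n\tilde w^n_{i-j}Z_i^\top\Sig_m(\theta)^{-1}Z_j-\frac{N_n}2\log\det\Sig_m(\theta),\\
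\mathbf{SQIC}_n(m)&=-2\max_{\bar\Theta_m}\tilde\HH_{m,n}+c\,q_m\sqrt{L_n\ell_n}.
\end{align*}
Let $\widetilde\LR_n$ be defined from $\tilde\HH$ as $\LR_n$ is from $\HH$.

\begin{theorem}\label{thm:smooth}
Under \textbf{[A1]} and \textbf{[A2]}, the following statements hold.
\begin{enumerate}
\item[(i)] For all $m,m'\in\mathcal M$,
\begin{align*}
\limsup_{n\to\infty}\frac{\widetilde\LR_n(m,m')}{\sqrt{L_n\ell_n}}\leq c_*\qquad\text{a.s.},
\end{align*}
with equality if both models are regular and $q_m>q_{m'}$. SQIC is strongly consistent if $cd>c_*$.
\item[(ii)] Let $m\in\mathcal M$, $c'>0$ and $\theta_n\in\bar\Theta_m$. If $\Sig_m(\theta_n)\to\Sig_0$ and
\begin{align*}
\liminf_{n\to\infty}\frac{n}{\sqrt{L_n\ell_n}}\min_{\theta\in\bar\Theta_{m^*}}F\bigl(\Sig_m(\theta_n),\Sig_{m^*}(\theta)\bigr)>c',
\end{align*}
then $\PP_{m,\theta_n}\bigl(\widetilde\LR_n(m,m^*)>c'\sqrt{L_n\ell_n}\bigr)\to1$.
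\end{enumerate}
\end{theorem}

Finally, we consider arbitrary rules. Let $\varphi_n\in\{0,1\}$ be any measurable function of $(\Delta_i^nX)_{i=1}^n$, where $\varphi_n=1$ means that Model $m^*$ is not selected. Let $\Omega_0$ be the event that no $\mu_i$ has an atom in the time interval $[0,T]$. Its probability is $e^{-\lambda T}$, where $\lambda=\sum_i\nu_i(E_i)$.

\begin{theorem}\label{thm:lower}
Assume \textbf{[A1]} and \textbf{[A2]}, and suppose that $\PP(\varphi_n=1\text{ infinitely often})=0$. If $\theta_n\in\bar\Theta_m$ satisfies
\begin{align*}
\limsup_{n\to\infty}\frac{nF(\Sig_m(\theta_n),\Sig_0)}{\sqrt{L_n\ell_n}}<c_*,
\end{align*}
then
\begin{align*}
\frac1{\log N}\sum_{n\leq N}\frac1n\,\PP_{m,\theta_n}(\varphi_n=1\mid\Omega_0)\longrightarrow0
\end{align*}
as $N\to\infty$. In particular, $\liminf_n\PP_{m,\theta_n}(\varphi_n=1)\leq1-e^{-\lambda T}<1$.
\end{theorem}

Suppose that $m$ and $m^*$ are regular and that $\Sig_m(\theta_n)$ approaches $\Sig_0$ in a direction orthogonal to Model $m^*$ for the Fisher metric. Then the discrepancies in Theorems \ref{thm:smooth}(ii) and \ref{thm:lower} are asymptotically equivalent. Thus $c_*\sqrt{\log n\log\log n}$ is the exact detection boundary for strongly consistent selection.

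\begin{remark}
Theorem \ref{thm:lower} conditions on $\Omega_0$ because jumps can carry additional information on loadings; compare Li, Todorov and Tauchen \cite{LTT}. For diffusion processes, $\lambda=0$ and the conditioning disappears. The value $X_0$ is left out because it can be matched by the unknown initial values of $\delta$ and $\varepsilon$.
\end{remark}

\begin{remark}
The double sum in $\tilde\HH_{m,n}$ is a realized kernel of the kind designed by Barndorff-Nielsen et al.\ \cite{BHLS} for data with measurement noise. There is no such noise here. Its role is played by the position of the grid, and the balance that determines $\kappa_n$ resembles the one behind the rate $n^{1/4}$ of Gloter and Jacod \cite{GJ}. The share $2/3$ of the slowly varying part is the variance ratio known from averaging realized variances over shifted grids; see Zhang, Mykland and A\"it-Sahalia \cite{ZMA}.
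\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Realized variance}
Let $B$ be a scalar standard Wiener process and $T=1$. The realized variances at frequencies $n$ and $n+1$ have correlation $(2n+1)/(3\sqrt{n(n+1)})$, which tends to $2/3$ and not to $1$. Proposition \ref{prop:envelope} below gives
\begin{align*}
\limsup_{n\to\infty}\frac{\sqrt{n/2}\,\bigl(\sum_{i=1}^n(\Delta_i^nB)^2-1\bigr)-\sqrt{(2/3)\log n}}{\sqrt{(4/3)\log\log n}}=1\qquad\text{a.s.}
\end{align*}

\subsection{The three models of Kusano and Uchida}
Section 4 of \cite{KU-BIC} has $p=15$ and $(q_1,q_2,q_3)=(32,33,31)$. Its Ornstein--Uhlenbeck drifts and Gaussian jumps satisfy \textbf{[A1]} and \textbf{[A2]}. Models 1 and 2 are shown there to satisfy [C1], so they are regular. Model 3 has one factor for $X_2$. This forces $\sigma_{13}\sigma_{67}=\sigma_{16}\sigma_{37}$ on all of $\bar\Theta_3$, where $(\sigma_{ij})$ is the volatility matrix of $X_2$. The true matrix violates this identity because its two factors are not perfectly correlated. Hence $\mathcal M=\{1,2\}$, $m^*=1$ and $d=1$.

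Almost surely, QBIC selects Model 1 at all sufficiently high frequencies. Its error probability at one frequency is $n^{-1/2+o(1)}$, whereas
\begin{align*}
\PP(n^*\geq N)=N^{-\gamma(1)+o(1)},\qquad \gamma(1)=\frac{5-2\sqrt6}4\approx0.025.
\end{align*}
To obtain the tail exponent $1/2$ for $n^*$, the penalty must be raised to $\frac83\log n$.

These limits are approached slowly. At $n=10^6$ we have $c_*\sqrt{L_n\ell_n}\approx19.7$ and $L_n\approx13.8$. Theorems \ref{thm:smooth} and \ref{thm:lower} describe what is asymptotically possible, and we do not claim that SQIC is preferable at such sample sizes.

\section{Proofs}\label{sec:proofs}
Rescaling time changes $D$ and multiplies all volatility matrices by a constant. It changes neither $F$ nor the likelihood ratios, so we take $T=1$. Then
\begin{align}\label{decomp}
X_t=X_0+\int_0^t\bar a_sds+\Sig_0^{1/2}B_t+J_t,\qquad \bar a_t=\mathbf Aa(Y_t),\qquad B=\Sig_0^{-1/2}\mathbf A\mathbf SW.
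\end{align}
Here $B$ is a $p$-dimensional standard Wiener process, and $J$ is a step process that moves only at atoms of the $\mu_i$.

We use standard facts on quadratic Gaussian functionals; see Janson \cite[Chapter 6]{Janson}. Let $f$ be a self-adjoint Hilbert--Schmidt operator on $L^2([0,1];\mathbb R^p)$, identified with its kernel. Write $\|f\|$ and $\|f\|_{\op}$ for its Hilbert--Schmidt and operator norms. If $f$ has eigenvalues $\chi_i$ and orthonormal eigenfunctions $\phi_i$, put
\begin{align*}
I(f)=\frac1{\sqrt2}\sum_i\chi_i\Bigl\{\Bigl(\int_0^1\phi_i^\top dB\Bigr)^2-1\Bigr\}.
\end{align*}
This is a multiple of the double Wiener--It\^o integral. It is linear in $f$, and $\EE I(f)^2=\|f\|^2$. For $\|f\|_{\op}\leq1/4$, expanding $-\frac12\log(1-\sqrt2\chi_i)-\chi_i/\sqrt2$ gives
\begin{align}\label{mgf}
\Bigl|\log\EE e^{I(f)}-\tfrac12\|f\|^2\Bigr|\leq\|f\|_{\op}\|f\|^2.
\end{align}
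In that case, let $\QQ_f$ have density $e^{I(f)}/\EE e^{I(f)}$ with respect to $\PP$. Under $\QQ_f$, the integrals $\int\phi^\top dB$ form a centered Gaussian family with covariance operator $(1-\sqrt2f)^{-1}$.

For a scalar symmetric kernel $f$, let $\II(f)$ be the symmetric random matrix such that $\langle M,\II(f)\rangle=I(f\otimes M)$ for all symmetric $M$. We call a sequence of kernels \emph{flat} if $\|f_n\|\leq L_n^C$ and $\|f_n\|_{\op}\leq L_n^Cn^{-1/2}$. For a flat sequence, the error in \eqref{mgf} tends to zero.

\begin{lemma}\label{lem:gauss}
Let $f_n$ and $f_n'$ be flat.
\begin{enumerate}
\item[(i)] If they are orthogonal scalar kernels of norm at most one, then for $0\leq x,y\leq L_n$,
\begin{align*}
\PP\bigl(|\II(f_n)|\geq x,\ |\II(f_n')|\geq y\bigr)\leq C(1+x+y)^Ce^{-(x^2+y^2)/2},\qquad
\EE e^{x|\II(f_n)|}\leq Ce^{2x^2}.
\end{align*}
\item[(ii)] Under $\QQ_{f_n}$, we have $I(f_n')=\langle f_n,f_n'\rangle+O_p(1+\|f_n'\|)$.
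\end{enumerate}
\end{lemma}
\begin{proof}
For $x\geq1$, the unit sphere of symmetric matrices has a $1/x$-net with at most $(3x)^{p^2}$ points. If $|\II(f_n)|\geq x$, some $M$ in the net satisfies $I(f_n\otimes M)\geq x-1/(2x)$. Choose $M'$ likewise for $f_n'$ and $y$. Apply Markov's inequality and \eqref{mgf} to $xf_n\otimes M+yf_n'\otimes M'$, whose squared norm is at most $x^2+y^2$, and sum over the two nets. This gives the first bound; a level below one may be replaced by zero. A $1$-net gives $|\II(f_n)|\leq2\max_MI(f_n\otimes M)$, and the second bound follows from \eqref{mgf}.

For (ii), put $g=f_n'/(1+\|f_n'\|)$. By \eqref{mgf}, the $\QQ_{f_n}$-expectation of $\exp\{\pm(I(g)-\langle f_n,g\rangle)\}$ is $\exp\{\|g\|^2/2+o(1)\}$, which is bounded.
\end{proof}

A \emph{weight} is a real sequence $w=(w_j)_{j\in\mathbb Z}$ with $w_{-j}=w_j$ and support in $|j|<n/4$. Let $\bar w$ be its piecewise linear interpolation, and set
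\begin{align*}
\alpha(w)^2=\int_{\mathbb R}\bar w(x)^2dx,\qquad \beta(w)^2=\frac16\sum_j(w_{j+1}-w_j)^2.
\end{align*}
Regard $[0,1)$ as a circle. For $t\in[0,1)$ and $u\in[-1/2,1/2)$, define the symmetric kernels
\begin{align*}
k_n[w](t,t+u)=\sqrt n\,w_{\lfloor n(t+u)\rfloor-\lfloor nt\rfloor},\qquad
g_n[w](t,t+u)=\sqrt n\,\bar w(nu),\qquad r_n[w]=k_n[w]-g_n[w].
\end{align*}
Then, with the indices of the increments read modulo $n$,
\begin{align}\label{cyclic}
\II(k_n[w])=\sqrt{\frac n2}\Bigl\{\sum_jw_j\sum_{i=1}^n\Delta_i^nB(\Delta_{i+j}^nB)^\top-w_0\mathbb I_p\Bigr\}.
\end{align}
The Fourier argument in the next lemma is the classical one for dilated periodic functions, which leads to the greatest common divisor sums of G\'al \cite{Gal}.

\begin{lemma}\label{lem:geometry}
We have $\|g_n[w]\|=\alpha(w)$, $\|r_n[w]\|=\beta(w)$ and $\alpha(w)^2+\beta(w)^2=\sum_jw_j^2$. The three kernels have operator norm at most $2n^{-1/2}\sum_j|w_j|$. Moreover,
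\begin{align}
\langle g_n[w],r_{n'}[w']\rangle&=0,\label{orth}\\
|\langle r_n[w],r_{n'}[w']\rangle|&\leq\frac{2\gcd(n,n')^2}{nn'}\beta(w)\beta(w'),\label{gcd}\\
|\langle g_n[w],g_{n'}[w']\rangle|&\leq\sqrt{n/n'}\,\max_j|w_j|\sum_j|w_j'|.\label{far}
\end{align}
\end{lemma}
\begin{proof}
Write $nu=j+v$ with $j\in\mathbb Z$ and $0\leq v<1$. Then
\begin{align*}
r_n[w](t,t+u)=\sqrt n\,(w_{j+1}-w_j)\psi_v(nt),\qquad \psi_v(x)=\mathbf 1_{\{x-\lfloor x\rfloor\geq1-v\}}-v.
\end{align*}
The function $\psi_v$ has period one, mean zero and mean square $v(1-v)$. This gives \eqref{orth} and $\|r_n[w]\|=\beta(w)$. Its $l$-th Fourier coefficient has modulus at most $1/(\pi|l|)$. With $b=\gcd(n,n')$, the solutions of $ln=l'n'$ are $(l,l')=(in'/b,in/b)$, $i\in\mathbb Z$. Parseval's identity therefore yields
\begin{align*}
\Bigl|\int_0^1\psi_v(nt)\psi_{v'}(n't)dt\Bigr|\leq\sum_{i\neq0}\frac{b^2}{\pi^2i^2nn'}=\frac{b^2}{3nn'}.
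\end{align*}
Since $\int n(w_{\lfloor nu\rfloor+1}-w_{\lfloor nu\rfloor})^2du=6\beta(w)^2$, the Cauchy--Schwarz inequality in $u$ proves \eqref{gcd}.

Direct integration gives $\|g_n[w]\|=\alpha(w)$, $\|k_n[w]\|^2=\sum_jw_j^2$ and \eqref{far}. Finally, the absolute integral of each row of $k_n[w]$ or $g_n[w]$ is at most $n^{-1/2}\sum_j|w_j|$. Schur's test bounds the operator norms.
\end{proof}

From now on, $w^n$ is either the weight $w^0_j=\mathbf 1_{\{j=0\}}$, which corresponds to $\HH$, or the weight $\tilde w^n$, which corresponds to $\tilde\HH$. We treat the two cases together. Put $\alpha_n=\alpha(w^n)$, $\beta_n=\beta(w^n)$ and
\begin{align*}
U_n=\II(g_n[w^n]),\qquad V_n=\II(r_n[w^n]),\qquad T_n=U_n+V_n,\qquad z_n=\alpha_n\sqrt{2\ell_n}+\beta_n\sqrt{2L_n}.
\end{align*}
A direct calculation, with geometric series in the second case, shows that
\begin{align}
&\alpha_n^2=\tfrac23,\quad\beta_n^2=\tfrac13,\quad z_n^2=\tfrac23L_n+\tfrac{4\sqrt2}3\sqrt{L_n\ell_n}+\tfrac43\ell_n&&\text{for }w^0,\label{case0}\\
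&\alpha_n^2\sim\kappa_n,\quad\beta_n^2\sim\tfrac1{6\kappa_n},\quad z_n^2\sim c_*\sqrt{L_n\ell_n}&&\text{for }\tilde w^n.\label{case1}
\end{align}
In both cases $\beta_n\leq\alpha_n$ and $z_n\alpha_n\sqrt{\ell_n}=O(\sqrt{L_n\ell_n})$. The unit kernels $g_n[w^n]/\alpha_n$ and $r_n[w^n]/\beta_n$ are flat.

We say that events hold with \emph{overwhelming probability} if their complements have probability $O(n^{-r})$ for every $r$. Such events hold eventually almost surely. We write $\xi_n\prec x_n$ if, for every $\epsilon>0$, $|\xi_n|\leq n^\epsilon x_n$ with overwhelming probability. Lemma \ref{lem:gauss}(i) at the level $L_n$ gives $T_n\prec1$. Define
\begin{align*}
\hat\Sig_n=\frac n{N_n}\sum_{i,j=1}^nw^n_{i-j}Z_iZ_j^\top.
\end{align*}

\begin{lemma}\label{lem:reduction}
Under \textbf{[A1]} and \textbf{[A2]}, $n-N_n\prec1$ and
\begin{align*}
\sqrt{\frac n2}\bigl(\Sig_0^{-1/2}\hat\Sig_n\Sig_0^{-1/2}-\mathbb I_p\bigr)-T_n\prec n^{1/2-2\rho}+n^{-1/4}.
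\end{align*}
The same holds under $\PP_{m,\theta}$, uniformly in $\theta\in\bar\Theta_m$, with $\Sig_m(\theta)$ in place of $\Sig_0$ and the corresponding $B$.
\end{lemma}
\begin{proof}
Consider $1+|Y_t-\mathbf SW_t|+\sup_{[0,1]}|\mathbf SW|$. Between jumps it grows at most at an exponential rate $C$. At a jump with mark $z$, it is multiplied by at most $1+C(1+|z|)^C$. By \textbf{[A2]}, the product of these factors has all moments. Hence $\sup_t|a(Y_t)|\prec1$. The number of jumps is also $\prec1$.

By the Gaussian tail bound, the oscillation of $W$ is $\prec n^{-1/2}$ on intervals of length $1/n$, and $\prec n^{-1/4}$ on intervals of length at most $n^{-1/2}$, uniformly over the intervals. Since $a$ is Lipschitz, the latter bound also holds for $\bar a$ on such intervals when they contain no jump.

Put $x_i=\Sig_0^{1/2}\Delta_i^nB$ and $y_i=\int_{(i-1)/n}^{i/n}\bar a_tdt$. Then $\max_i|x_i|\prec n^{-1/2}$ and $\max_i|y_i|\prec n^{-1}$. Since $\rho<1/2$, with overwhelming probability every increment without a jump is retained and satisfies $Z_i=x_i+y_i$. This proves $n-N_n\prec1$. On the other intervals $|Z_i|\leq Dn^{-\rho}$. Consequently, uniformly in $|j|\leq L_n^2$,
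\begin{align*}
\sum_iZ_iZ_{i+j}^\top-\sum_i(x_i+y_i)(x_{i+j}+y_{i+j})^\top\prec n^{-2\rho},\qquad\sum_iy_iy_{i+j}^\top\prec n^{-1},
\end{align*}
where both indices range in $\{1,\dots,n\}$.

To bound $\sum_iy_ix_{i+j}^\top$, split the range of $i$ into $O(\sqrt n)$ runs of at most $\sqrt n$ consecutive indices. The runs containing a jump contribute $\prec n^{-1}$ in total. On any other run, $y_i$ differs from its first value by $\prec n^{-5/4}$, and the sum of the $x_{i+j}$ is $\prec n^{-1/4}$. Such a run contributes $\prec n^{-5/4}$. Hence $\sum_iy_ix_{i+j}^\top\prec n^{-3/4}$, and the other cross term is the transpose of a sum of this form.

The terms of $\sum_ix_ix_{i+j}^\top$ added by reading indices modulo $n$ are $\prec n^{-1}$. Also $n/N_n-1\prec n^{-1}$. Summing over the $O(L_n^2)$ lags and using \eqref{cyclic} proves the claim. All bounds are uniform in $\theta$, because $\mathbf A$, $\mathbf S$ and $\Sig_m^{-1}$ are bounded.
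\end{proof}

In particular, $\hat\Sig_n$ is positive definite with overwhelming probability. On this event put
\begin{align*}
\Dev_{m,n}=N_n\min_{\theta\in\bar\Theta_m}F\bigl(\hat\Sig_n,\Sig_m(\theta)\bigr).
\end{align*}
Then $\Dev_{m',n}-\Dev_{m,n}$ equals $\LR_n(m,m')$ or $\widetilde\LR_n(m,m')$, according to the weight. As in \cite{NH}, working with covariance matrices makes identifiability unnecessary for upper bounds. For regular $m$, let $\Pi_m$ be the orthogonal projection onto the range of the derivative of $\theta\mapsto\Sig_0^{-1/2}\Sig_m(\theta)\Sig_0^{-1/2}$ at $\theta_{m,0}$. Its rank is $q_m$.

\begin{lemma}\label{lem:deviance}
Under \textbf{[A1]} and \textbf{[A2]}, the following hold with overwhelming probability, where the $o(1)$ terms have non-random bounds.
\begin{enumerate}
\item[(i)] If $m\notin\mathcal M$, then $\Dev_{m,n}\geq n/C$.
\item[(ii)] If $m\in\mathcal M$, then $0\leq\Dev_{m,n}\leq|T_n|^2+o(1)$.
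\item[(iii)] If $m$ is regular, then $\Dev_{m,n}=|T_n|^2-|\Pi_mT_n|^2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On compact sets of positive definite matrices, $F(S,\Sig)$ lies between two positive multiples of $|S-\Sig|^2$, and
\begin{align}\label{taylor}
F(S,\Sig)=\tfrac12\bigl|\Sig_0^{-1/2}(S-\Sig)\Sig_0^{-1/2}\bigr|^2\bigl\{1+O(|S-\Sig_0|+|\Sig-\Sig_0|)\bigr\}.
\end{align}
Lemma \ref{lem:reduction} gives $\hat\Sig_n-\Sig_0\prec n^{-1/2}$. Thus (i) follows from the compactness of $\Sig_m(\bar\Theta_m)$. For (ii), use $\Dev_{m,n}\leq N_nF(\hat\Sig_n,\Sig_0)$, \eqref{taylor} and Lemma \ref{lem:reduction}, recalling that $\rho>1/4$.

For (iii), regularity and compactness give $|\theta-\theta_{m,0}|\leq C|\Sig_m(\theta)-\Sig_0|$ on $\bar\Theta_m$. A minimizer $\hat\theta$ satisfies $|\Sig_m(\hat\theta)-\Sig_0|\leq C|\hat\Sig_n-\Sig_0|$, so $\hat\theta-\theta_{m,0}\prec n^{-1/2}$. In this range, replacing $F$ by the quadratic form in \eqref{taylor} and $\Sig_m$ by its linearization changes $N_nF$ by $\prec n^{-1/2}$. The minimizer of the resulting least squares problem is in the same range, and hence in $\Theta_m$. Its value is $|T_n-\Pi_mT_n|^2+o(1)$ by Lemma \ref{lem:reduction}.
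\end{proof}

\begin{lemma}\label{lem:max}
For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $N$ and $1\leq x\leq L_N$,
\begin{align*}
\PP\Bigl(\max_{N\leq n<2N}|U_n|/\alpha_n>(1+\epsilon)x\Bigr)\leq C_\epsilon x^Ce^{-x^2/2}.
\end{align*}
\end{lemma}
\begin{proof}
In this proof, set $\kappa_n=1$ when the weight is $w^0$. We have $\kappa_{n+1}/\kappa_n=1+O(1/n)$, and $e^{-L_n^2/(4\kappa_n)}=O(1/n)$ controls the cutoff in \eqref{weights}. It follows that, for almost every $y$,
\begin{align*}
|\bar w^n(y)|+|y(\bar w^n)'(y)|+n|\bar w^{n+1}(y)-\bar w^n(y)|\leq Ce^{-|y|/(2\kappa_n)}.
\end{align*}
Therefore $f_n=g_{n+1}[w^{n+1}]-g_n[w^n]$ satisfies $|f_n(t,t+u)|\leq Cn^{-1/2}e^{-n|u|/(2\kappa_n)}$. Hence $\|f_n\|\leq C\alpha_n/n$ and $\|f_n\|_{\op}\leq C\kappa_nn^{-3/2}$.

For $N\leq n<2N$, we have $\alpha_n/\alpha_N\to1$ uniformly. So there is a constant $C_0$ such that the kernels $f_n^\circ=Nf_n/(C_0\alpha_N)$ are flat and have norm at most one. Let $\mathcal N\subset[N,2N)$ be a run of at most $\delta N$ consecutive integers with first element $n_0$. Then
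\begin{align*}
\max_{n\in\mathcal N}|U_n-U_{n_0}|\leq C_0\delta\alpha_N\,\Xi,\qquad\Xi=\frac1{|\mathcal N|}\sum_{n\in\mathcal N}|\II(f_n^\circ)|.
\end{align*}
Jensen's inequality and Lemma \ref{lem:gauss}(i) give $\EE e^{x\Xi/2}\leq Ce^{x^2/2}$, so $\PP(\Xi>2x)\leq Ce^{-x^2/2}$. The same lemma gives $\PP(|U_{n_0}|>\alpha_{n_0}x)\leq Cx^Ce^{-x^2/2}$. Take $\delta=\epsilon/(4C_0)$ and cover $[N,2N)$ by a bounded number of runs.
\end{proof}

The lower bounds over many frequencies all come from the next proposition. Its proof is a truncated second moment argument, a method familiar from minimax testing \cite{IS}. The two-level structure is that of Derrida's generalized random energy model \cite{Derrida}.

\begin{proposition}\label{prop:tilt}
Let $\mathcal A$ be an infinite set of positive integers. For $n\in\mathcal A$, let $u^n$ and $v^n$ be weights supported in $|j|\leq L_n^2$ and bounded by $L_n^C$, and let $M_n$ be symmetric with $|M_n|=1$. Put
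\begin{align*}
G_n=g_n[u^n]\otimes M_n,\qquad R_n=r_n[v^n]\otimes M_n,\qquad\QQ_n=\QQ_{G_n+R_n}.
\end{align*}
Let $A_n$ be events with $\liminf_{n\in\mathcal A}\QQ_n(A_n)\geq\eta>0$.
\begin{enumerate}
\item[(i)] If $\mathcal A$ contains all large integers, $\|G_n\|^2\leq2aL_n$ and $\|R_n\|^2\leq2bL_n$ for constants $a,b\geq0$, then
\begin{align*}
\PP\Bigl(\bigcup_{2^k\leq n<2^{k+1}}A_n\Bigr)\geq2^{-k\{a+(b-1)_++o(1)\}}.
\end{align*}
\item[(ii)] Suppose that $\limsup_N(\log N)^{-1}\sum_{n\in\mathcal A,\,n\leq N}n^{-1}>0$. Suppose also that, for some $\epsilon\in(0,1)$ and all large $n\in\mathcal A$,
\begin{align*}
\|G_n\|^2\leq2(1-\epsilon)\ell_n,\qquad\|R_n\|\leq\sqrt{2L_n}-\ell_n^{1/4}.
\end{align*}
Then $\PP(A_n\text{ for infinitely many }n\in\mathcal A)\geq\eta^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:geometry}, $G_n$ and $R_n$ are flat and $\langle G_n,R_{n'}\rangle=0$ for all $n,n'$. Let $\mathcal K$ be the set of $k\geq1$ for which $\mathcal A\cap[2^k,2^{k+1})$ has at least $2^k/k$ elements. For $k\in\mathcal K$, the pigeonhole principle gives a subset $\mathcal N_k$ of these elements with
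\begin{align*}
|\mathcal N_k|\geq2^k/k^2,\qquad\max\mathcal N_k-\min\mathcal N_k\leq2^k/k.
\end{align*}
Distinct $n,n'\in\mathcal N_k$ satisfy $\gcd(n,n')\leq|n-n'|\leq2^k/k$. Since $\|R_n\|^2=O(k)$, \eqref{gcd} yields
\begin{align}\label{nearorth}
\langle R_n,R_{n'}\rangle=O(1/k).
\end{align}

Let $A_n'$ be the part of $A_n$ on which
\begin{align*}
I(G_n)\leq\|G_n\|^2+(1+\|G_n\|)\ell_n^{1/4},\qquad I(R_n)\leq\|R_n\|^2+\sqrt{L_n}\,\ell_n^{1/4}.
\end{align*}
By Lemma \ref{lem:gauss}(ii), $\QQ_n(A_n')\geq\eta-o(1)$. Put $\varrho_n=d\QQ_n/d\PP$ and
\begin{gather*}
\Xi_k=\frac1{|\mathcal N_k|}\sum_{n\in\mathcal N_k}\varrho_n\mathbf 1_{A_n'},\\
\Phi_k=\max_{n\in\mathcal N_k}\exp\bigl\{\tfrac12\|G_n\|^2+(1+\|G_n\|)\ell_n^{1/4}\bigr\},\qquad
\Phi_k'=\max_{n\in\mathcal N_k}\exp\bigl\{\tfrac12\|R_n\|^2+\sqrt{L_n}\,\ell_n^{1/4}\bigr\}.
\end{gather*}
By \eqref{mgf}, on $A_n'$ we have
\begin{align*}
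\varrho_n\leq(1+o(1))\Phi_k\,e^{I(R_n)-\|R_n\|^2/2}\leq(1+o(1))\Phi_k\Phi_k'.
\end{align*}
For distinct $n,n'\in\mathcal N_k$, \eqref{mgf} and \eqref{nearorth} give
\begin{align*}
\EE\bigl[e^{I(R_n)-\|R_n\|^2/2}\varrho_{n'}\bigr]=e^{\langle R_n,R_{n'}\rangle+o(1)}=1+o(1).
\end{align*}
Use the first bound on $\varrho_n$ for the off-diagonal terms of $\Xi_k^2$, and the second for the diagonal terms. We obtain
\begin{align}\label{moments}
\EE\Xi_k\geq\eta-o(1),\qquad\EE\Xi_k^2\leq(1+o(1))\Phi_k\bigl(1+k^22^{-k}\Phi_k'\bigr).
\end{align}
In case (i), $\Phi_k\leq2^{k(a+o(1))}$ and $\Phi_k'\leq2^{k(b+o(1))}$. The inequality $\PP(\Xi_k>0)\geq(\EE\Xi_k)^2/\EE\Xi_k^2$ proves the claim.

In case (ii), $\Phi_k\leq k^{1-\epsilon+o(1)}$. Moreover,
\begin{align*}
\tfrac12\|R_n\|^2+\sqrt{L_n}\,\ell_n^{1/4}\leq L_n-(\sqrt2-1)\sqrt{L_n}\,\ell_n^{1/4}+\tfrac12\sqrt{\ell_n},
\end{align*}
so $k^22^{-k}\Phi_k'\to0$. Thus $\EE\Xi_k^2\leq k^{1-\epsilon+o(1)}$. Since
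\begin{align*}
\sum_{n\in\mathcal A,\,n<2^{K+1}}\frac1n\leq1+|\mathcal K\cap[1,K]|+\sum_{k\leq K}\frac1k,
\end{align*}
there are $\delta>0$ and arbitrarily large $K$ with $|\mathcal K\cap[\delta K,K]|\geq\delta K$. For such $K$, choose $\mathcal K'\subset\mathcal K\cap[\delta K,K]$ with gaps at least $(\log K)^2$ and with $|\mathcal K'|\geq K/(C(\log K)^2)$.

Let $k<k'$ belong to $\mathcal K'$, and let $n\in\mathcal N_k$ and $n'\in\mathcal N_{k'}$. By \eqref{far}, and by \eqref{gcd} with $\gcd(n,n')\leq n$,
\begin{align*}
|\langle G_n+R_n,G_{n'}+R_{n'}\rangle|\leq K^C2^{-(\log K)^2/2}\longrightarrow0.
\end{align*}
The error in \eqref{mgf} for the sum of these kernels is at most $K^C2^{-\delta K/2}$. Hence $\EE\varrho_n\varrho_{n'}=1+o(1)$ uniformly, and $\EE\Xi_k\Xi_{k'}\leq1+o(1)$. The average $\Xi$ of $\Xi_k$ over $k\in\mathcal K'$ therefore satisfies
\begin{align*}
\EE\Xi\geq\eta-o(1),\qquad\EE\Xi^2\leq1+o(1)+\frac{K^{1-\epsilon+o(1)}}{|\mathcal K'|}=1+o(1).
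\end{align*}
So with probability at least $\eta^2-o(1)$, some $A_n$ with $n\in\mathcal A$ and $n\geq2^{\delta K}$ occurs. Letting $K\to\infty$ proves (ii).
\end{proof}

\begin{proposition}\label{prop:envelope}
For either weight and every symmetric $M$ with $|M|=1$, almost surely
\begin{align*}
\limsup_{n\to\infty}\frac{|T_n|-z_n}{\alpha_n\sqrt{\ell_n}}\leq0,\qquad
\liminf_{n\to\infty}\frac{|T_n-z_nM|}{\alpha_n\sqrt{\ell_n}}=0.
\end{align*}
\end{proposition}
\begin{proof}
Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:gauss}(i),
\begin{align*}
\PP\bigl(|V_n|>\beta_n(\sqrt{2L_n}+1)\bigr)\leq CL_n^Cn^{-1}e^{-\sqrt{2L_n}},
\end{align*}
which is summable in $n$. The bound of Lemma \ref{lem:max} with $N=2^k$ and $x=(1+\epsilon)\sqrt{2\ell_N}$ is summable in $k$. The Borel--Cantelli lemma and $\epsilon\downarrow0$ give the first assertion.

For the second, put $x_n=(1-\epsilon)\sqrt{2\ell_n}$ and $y_n=\sqrt{2L_n}-\ell_n^{1/4}$. In Proposition \ref{prop:tilt}, take
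\begin{align}\label{choice}
u^n=x_nw^n/\alpha_n,\qquad v^n=y_nw^n/\beta_n,\qquad M_n=M,
\end{align}
so that $\|G_n\|=x_n$ and $\|R_n\|=y_n$. Apply Lemma \ref{lem:gauss}(ii) to $k_n[w^n]\otimes M'$, with $M'$ running through an orthonormal basis of the symmetric matrices. By Lemma \ref{lem:geometry}, under $\QQ_n$,
\begin{align}\label{shift}
T_n=(\alpha_nx_n+\beta_ny_n)M+O_p(\alpha_n).
\end{align}
Hence $A_n=\{|T_n-z_nM|\leq2\epsilon\alpha_n\sqrt{\ell_n}\}$ satisfies $\QQ_n(A_n)\to1$. Proposition \ref{prop:tilt}(ii) with $\eta=1$ shows that $A_n$ occurs infinitely often almost surely. Let $\epsilon\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:law}, Corollary \ref{cor} and Theorem \ref{thm:smooth}(i)}]
Lemma \ref{lem:deviance}(ii) and Proposition \ref{prop:envelope} give, almost surely,
\begin{align*}
\Dev_{m',n}-\Dev_{m,n}\leq|T_n|^2+o(1)\leq z_n^2+o\bigl(\sqrt{L_n\ell_n}\bigr).
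\end{align*}
Suppose that both models are regular and $q_m>q_{m'}$. Comparing ranks, we find $M$ with
\begin{align}\label{direction}
|M|=1,\qquad\Pi_mM=M,\qquad\Pi_{m'}M=0.
\end{align}
Almost surely, $T_n=z_nM+o(\alpha_n\sqrt{\ell_n})$ along a subsequence. Along it, Lemma \ref{lem:deviance}(iii) yields
\begin{align*}
\Dev_{m',n}-\Dev_{m,n}=|\Pi_mT_n|^2-|\Pi_{m'}T_n|^2+o(1)=z_n^2+o\bigl(\sqrt{L_n\ell_n}\bigr).
\end{align*}
The statements on the two likelihood ratios follow from \eqref{case0} and \eqref{case1}.

By Lemma \ref{lem:deviance}(i) and (ii), a criterion with penalty $o(n)$ almost surely prefers $m^*$ to every $m\notin\mathcal M$ for large $n$. For $m\in\mathcal M\setminus\{m^*\}$,
\begin{align*}
\mathbf{IC}_n(m)-\mathbf{IC}_n(m^*)=(q_m-q_{m^*})\pi_n-\LR_n(m,m^*),
\end{align*}
and the analogous identity holds for SQIC. Since $q_m-q_{m^*}\geq d$, with equality for the model in \textbf{[C]}, the statements on consistency follow.
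\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:last}}]
Here the weight is $w^0$. The exceptional events of Lemma \ref{lem:deviance} are negligible on every polynomial scale, even after summation over $n\geq N$, so we ignore them. First, note that
\begin{align}\label{variational}
\gamma(s)=\min_{0\leq x\leq\sqrt s}\Bigl\{\tfrac34x^2+\bigl(\tfrac32(\sqrt s-x)^2-1\bigr)_+\Bigr\}.
\end{align}
Indeed, the function in braces is convex. Its minimizer is $\sqrt s-\sqrt{2/3}$ for $s\leq6$, and $2\sqrt s/3$ for $s\geq6$.

We begin with the upper bounds. On $\mathcal E_n$ we have $|T_n|^2\geq sL_n-o(1)$. Since $\|k_n[w^0]\|=1$, Lemma \ref{lem:gauss}(i) gives $\PP(\mathcal E_n)\leq n^{-s/2+o(1)}$.

Fix $\epsilon>0$ and suppose that $\mathcal E_n$ occurs for some $n\in[N,2N)$. Then $|U_n|+|V_n|\geq(\sqrt s-\epsilon)\sqrt{L_N}$. Round $\min(\sqrt s,|U_n|/\sqrt{L_N})$ down to a multiple $x$ of $\epsilon$. With $y=(\sqrt s-x-2\epsilon)_+$, we get
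\begin{align*}
|U_n|\geq x\sqrt{L_N},\qquad|V_n|\geq y\sqrt{L_N}.
\end{align*}
For fixed $x$, the probability that this happens for some $n\in[N,2N)$ is at most $N^{-3x^2/4+o(1)}$ by Lemma \ref{lem:max}. It is also at most $N^{1-3x^2/4-3y^2/2+o(1)}$, by Lemma \ref{lem:gauss}(i), \eqref{orth} and a union bound. Take the smaller bound, sum over the finitely many $x$, and let $\epsilon\downarrow0$. By \eqref{variational},
\begin{align*}
\PP\Bigl(\bigcup_{N\leq n<2N}\mathcal E_n\Bigr)\leq N^{-\gamma(s)+o(1)}.
\end{align*}
Since $\gamma(s)>0$, summing over $N,2N,4N,\dots$ gives the upper bound for $n^*$.

For the lower bounds, take $m$ from \textbf{[C]} and $M$ as in \eqref{direction} with $m'=m^*$. By Lemma \ref{lem:deviance}(iii), the event
\begin{align*}
A_n=\bigl\{|T_n-(\sqrt s+\epsilon)\sqrt{L_n}\,M|\leq L_n^{1/4}\bigr\}
\end{align*}
implies $\mathcal E_n$ for large $n$. Let $f_n=(\sqrt s+\epsilon)\sqrt{L_n}\,k_n[w^0]\otimes M$. By Lemma \ref{lem:gauss}(ii) and \eqref{mgf}, with $\QQ_{f_n}$-probability tending to one, $A_n$ occurs and $\log(d\QQ_{f_n}/d\PP)\leq\frac12\|f_n\|^2+L_n^{3/4}$. Therefore $\PP(A_n)\geq n^{-(\sqrt s+\epsilon)^2/2+o(1)}$.

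Next, let $x$ attain the minimum in \eqref{variational}, and use \eqref{choice} with
\begin{align*}
x_n=(x+\epsilon)\sqrt{3L_n/2},\qquad y_n=(\sqrt s-x)\sqrt{3L_n}.
\end{align*}
The argument for \eqref{shift} shows that $\QQ_n(A_n)\to1$. Apply Proposition \ref{prop:tilt}(i) with $a=\frac34(x+\epsilon)^2$, $b=\frac32(\sqrt s-x)^2$ and $2^{k-1}<N\leq2^k$. This gives $\PP(n^*\geq N)\geq N^{-a-(b-1)_++o(1)}$. Letting $\epsilon\downarrow0$ proves both lower bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:smooth}(ii)}]
Here the weight is $\tilde w^n$. Put $\Sig_n=\Sig_m(\theta_n)$. Since $\EE|T_n|^2=O(\kappa_n)$, Lemma \ref{lem:reduction} gives $\hat\Sig_n-\Sig_n=O_p(\sqrt{\kappa_n/n})$ under $\PP_{m,\theta_n}$. Hence
\begin{align*}
\Dev_{m,n}\leq N_nF(\hat\Sig_n,\Sig_n)=O_p(\kappa_n).
\end{align*}
Let $\mathrm{dist}(S)$ be the distance from $S$ to $\Sig_{m^*}(\bar\Theta_{m^*})$ in the norm $S\mapsto|\Sig_0^{-1/2}S\Sig_0^{-1/2}|$. As $S\to\Sig_0$, the points of this set that minimize either the distance or $F(S,\cdot)$ tend to $\Sig_0$. So \eqref{taylor} gives
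\begin{align*}
\min_\theta F(S,\Sig_{m^*}(\theta))=(\tfrac12+o(1))\,\mathrm{dist}(S)^2.
\end{align*}
Apply this to $\Sig_n$ and to $\hat\Sig_n$. By the triangle inequality,
\begin{align*}
\sqrt{\Dev_{m^*,n}}\geq(1+o_p(1))\Bigl\{n\min_\theta F(\Sig_n,\Sig_{m^*}(\theta))\Bigr\}^{1/2}-O_p(\sqrt{\kappa_n}).
\end{align*}
Since $\kappa_n=o(\sqrt{L_n\ell_n})$, the assertion follows.
\end{proof}

To prove Theorem \ref{thm:lower}, we need a change of measure that looks like a change of volatility on the $n$-th grid, but whose slowly varying part is small. The next lemma constructs it. Let $\mathcal P_n$ be the orthogonal projection onto functions that are constant on each interval $[(i-1)/n,i/n)$.

\begin{lemma}\label{lem:dual}
There are weights $u$ and $v$, depending on $n$, supported in $|j|\leq L_n^2$ and bounded by $L_n^C$, such that
\begin{align*}
\mathcal P_n\bigl(g_n[u]+r_n[v]\bigr)\mathcal P_n=n^{-1/2}\mathcal P_n,\qquad
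\alpha(u)^2\sim\frac1{4\kappa_n},\qquad\beta(v)^2\sim\frac{3\kappa_n}2.
\end{align*}
\end{lemma}
\begin{proof}
Write $(\nabla^2w)_j=w_{j+1}-2w_j+w_{j-1}$. The average of $\bar w(j+y-x)$ over $(x,y)\in[0,1]^2$ is $(w_{j-1}+4w_j+w_{j+1})/6$. Therefore, for weights supported in $|j|\leq L_n^2$,
\begin{align*}
\mathcal P_ng_n[w]\mathcal P_n=k_n[w+\tfrac16\nabla^2w],\qquad\mathcal P_nr_n[w]\mathcal P_n=-\tfrac16k_n[\nabla^2w].
\end{align*}
Define
\begin{align*}
u_j=\frac{\tilde w_j^n}{\sum_i\tilde w_i^n},\qquad\omega_j=\sum_{i>|j|}(i-|j|)u_i,\qquad v=u+6\omega.
\end{align*}
For $j\geq0$ we have $\omega_j-\omega_{j+1}=\sum_{i>j}u_i$. Since $u$ is symmetric with sum one, $\nabla^2\omega=u-w^0$. Hence
\begin{align*}
\mathcal P_n\bigl(g_n[u]+r_n[v]\bigr)\mathcal P_n=k_n[u-\nabla^2\omega]=k_n[w^0]=n^{-1/2}\mathcal P_n.
\end{align*}
As $\sum_i\tilde w_i^n\sim2\kappa_n$, \eqref{case1} gives $\alpha(u)^2\sim1/(4\kappa_n)$ and $\beta(u)\to0$. Finally,
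\begin{align*}
\beta(6\omega)^2=12\sum_{j\geq0}\Bigl(\sum_{i>j}u_i\Bigr)^2\sim3\sum_{j\geq0}e^{-2j/\kappa_n}\sim\frac{3\kappa_n}2.
\end{align*}
The triangle inequality for $\beta$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Put $\Sig_n=\Sig_m(\theta_n)$, and let $\mathbb W_\Sig$ be the law of a Wiener process on $[0,1]$ with volatility matrix $\Sig$.

We first remove the drift. Given $\Omega_0$, $W$ is still a standard Wiener process and $Y$ solves the equations without jumps. Thus $\bar a$ is an adapted functional of $W$, and $|\bar a_t|\leq C(1+\sup_{s\leq t}|W_s|)$ by Gronwall's inequality. Under this growth condition, the stochastic exponential of $-\int(\mathbf S^\top\mathbf A^\top\Sig_0^{-1}\bar a)^\top dW$ is a martingale \cite[Corollary 3.5.16]{KS}. By Girsanov's theorem, the conditional law of $X-X_0$ is equivalent to $\mathbb W_{\Sig_0}$. Consequently,
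\begin{align}\label{null}
\mathbb W_{\Sig_0}(\varphi_n=1\text{ infinitely often})=0.
\end{align}
The same argument applies under $\PP_{m,\theta_n}$. The Kullback--Leibler divergence of the conditional law from $\mathbb W_{\Sig_n}$ is at most the conditional mean of $\frac12\int_0^1|\Sig_n^{-1/2}\bar a_t|^2dt$, which is bounded in $n$. Restricting the divergence to the event $\{\varphi_n=1\}$ and its complement gives
\begin{align}\label{entropy}
\PP_{m,\theta_n}(\varphi_n=1\mid\Omega_0)\,\log\frac1{\mathbb W_{\Sig_n}(\varphi_n=1)}\leq C.
\end{align}

Suppose that the conclusion fails. Then, for some $\delta>0$, the set
\begin{align*}
\mathcal A=\{n:\PP_{m,\theta_n}(\varphi_n=1\mid\Omega_0)\geq\delta\}
\end{align*}
satisfies the density condition of Proposition \ref{prop:tilt}(ii). By \eqref{entropy}, $\mathbb W_{\Sig_n}(\varphi_n=1)\geq\eta$ on $\mathcal A$, where $\eta=e^{-C/\delta}$. Write
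\begin{align*}
\Sig_0^{-1/2}\Sig_n\Sig_0^{-1/2}=\mathbb I_p+\sqrt{2/n}\,\tau_nM_n,\qquad\tau_n\geq0,\quad|M_n|=1.
\end{align*}
By the hypothesis and \eqref{taylor}, there is $\epsilon\in(0,1/2)$ such that $\tau_n^2\leq(1-2\epsilon)c_*\sqrt{L_n\ell_n}$ for large $n$. In Proposition \ref{prop:tilt}, take $u^n=\tau_nu$ and $v^n=\tau_nv$, with $u,v$ from Lemma \ref{lem:dual}. The definitions in \eqref{weights} give
\begin{align*}
c_*\sqrt{L_n\ell_n}\cdot\frac1{4\kappa_n}=2\ell_n,\qquad c_*\sqrt{L_n\ell_n}\cdot\frac{3\kappa_n}2=2L_n.
\end{align*}
Hence $\|G_n\|^2\leq2(1-\epsilon)\ell_n$ and $\|R_n\|^2\leq2(1-\epsilon)L_n$ for large $n$. The norm conditions of Proposition \ref{prop:tilt}(ii) therefore hold.

Put $f_n=G_n+R_n$. Under $\QQ_n$, the vector $(\sqrt n\Delta_i^nB)_{i=1}^n$ is centered Gaussian. Its covariance matrix is the compression to the range of $\mathcal P_n$ of
\begin{align*}
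(1-\sqrt2f_n)^{-1}=1+\sqrt2f_n+2f_n^2(1-\sqrt2f_n)^{-1}.
\end{align*}
By Lemma \ref{lem:dual}, the first two terms compress to the block diagonal matrix with $n$ blocks $\mathbb I_p+\sqrt{2/n}\,\tau_nM_n$. The last term has Hilbert--Schmidt norm at most $C\|f_n\|_{\op}\|f_n\|\to0$.

For two centered Gaussian laws with covariance eigenvalues in $[1/2,2]$, the Kullback--Leibler divergence is at most an absolute constant times the squared Hilbert--Schmidt distance of the covariances. By Pinsker's inequality, the $\QQ_n$-law of $(\Sig_0^{1/2}\Delta_i^nB)_{i=1}^n$ is thus within $o(1)$ in total variation of the law of the increments under $\mathbb W_{\Sig_n}$. It follows that the events
\begin{align*}
A_n=\bigl\{\varphi_n\bigl((\Sig_0^{1/2}\Delta_i^nB)_{i=1}^n\bigr)=1\bigr\}
\end{align*}
satisfy $\QQ_n(A_n)\geq\eta-o(1)$ on $\mathcal A$. Proposition \ref{prop:tilt}(ii) now gives $\PP(A_n\text{ infinitely often})\geq\eta^2>0$. Since $\Sig_0^{1/2}B$ has law $\mathbb W_{\Sig_0}$ under $\PP$, this contradicts \eqref{null}.

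The last assertion follows from $\PP_{m,\theta_n}(\varphi_n=1)\leq1-e^{-\lambda T}+\PP_{m,\theta_n}(\varphi_n=1\mid\Omega_0)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHLS} Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 1481--1536.
\bibitem{Derrida} Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, L401--L407.
\bibitem{Dudley} Dudley, R. M. (1973). Sample functions of the Gaussian process. \emph{Ann. Probab.} 1, 66--103.
\bibitem{EM18} Eguchi, S. and Masuda, H. (2018). Schwarz type model comparison for LAQ models. \emph{Bernoulli} 24, 2278--2327.
\bibitem{EM26} Eguchi, S. and Masuda, H. (2026). Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.
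\bibitem{Vega} Fernandez de La Vega, W. (1974). On almost sure convergence of quadratic Brownian variation. \emph{Ann. Probab.} 2, 551--552.
\bibitem{Gal} G\'al, I. S. (1949). A theorem concerning Diophantine approximations. \emph{Nieuw Arch. Wiskunde} 23, 13--38.
\bibitem{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.
\bibitem{HQ} Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B} 41, 190--195.
\bibitem{HW} Hu, T.-C. and Weber, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. \emph{Bull. Austral. Math. Soc.} 45, 479--482.
\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
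\bibitem{KS} Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\bibitem{KU-jump} Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.
\bibitem{KU-AIC} Kusano, S. and Uchida, M. (2025). Akaike-type information criterion of SEM for jump-diffusion processes based on high-frequency data. arXiv:2511.14333.
\bibitem{KU-BIC} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{LTT} Li, J., Todorov, V. and Tauchen, G. (2017). Jump regressions. \emph{Econometrica} 85, 173--195.
\bibitem{NH} Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
\bibitem{Nishii} Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. \emph{J. Multivariate Anal.} 27, 392--403.
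\bibitem{ZMA} Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100, 1394--1411.
\end{thebibliography}

\end{document}
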